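\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}

\title{Monte Carlo Planning with Belief-Dependent Rewards:\\
Exact Conditions for Convergence and for Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study planning from a simulator in $\rho$-POMDPs, where the reward $\rho$
is a function of the belief. Thomas, Hutin and Buffet stated that their tree
search, $\rho$-POMCP$(\beta)$, is asymptotically $\epsilon$-optimal when $\rho$
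is continuous. We replace this hypothesis by necessary and sufficient
conditions. After a bias in its particle weights is removed and its reward
evaluation is adapted, the search converges almost surely to the exact optimal
values for every bounded reward of Baire class one, including confidence
thresholds. For rewards that depend on the belief alone, no sampling planner
can handle a larger class. We also characterize the rewards that admit some
rate of convergence, a polynomial rate, and the rate $n^{-\kappa/2}$. The lower
bounds rest on an inversion lemma: regularity of the optimal value on an
arbitrarily small ball of suitable models forces regularity of $\rho$ on a
whole open face of the belief simplex.
\end{abstract}

\section{INTRODUCTION}

Information-gathering tasks are naturally written as $\rho$-POMDPs
\cite{araya}. When only a simulator is available, beliefs are estimated from
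particles, so the reward is evaluated at a slightly wrong point. Thomas, Hutin
and Buffet \cite{thomas} designed $\rho$-POMCP$(\beta)$ for this setting. Their
theorem states that its root action values become $\epsilon$-optimal in the
limit if $\rho$ is bounded and continuous. It gives no rate, and it leaves out
the threshold reward used in their experiments.

We determine which rewards can be handled, and how fast. Let $\mu(b)$ be the
smallest positive entry of a belief $b$. For beliefs with the same support, let
$\delta(b,b')=\max_{s\in\supp b}|\log(b(s)/b'(s))|$. For $\kappa\in(0,1]$ and
$\lambda\ge0$, call $\rho$ \emph{$(\kappa,\lambda)$-tempered} if, for some $C$,
\begin{equation}\label{eq:tempered}
|\rho(b)-\rho(b')|\le C\,\mu(b)^{-\lambda}\,\delta(b,b')^{\kappa}
\qquad\text{whenever }\supp b=\supp b'.
\end{equation}
For the discounted infinite-horizon problem, Theorems~\ref{th:conv}
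and~\ref{th:rates} give the following classification.
\begin{center}
\begin{tabular}{ll}
\toprule
Guarantee after $n$ samples & Exact condition on $\rho$\\
\midrule
Convergence in every model & Baire class one\\
Some rate common to all models & continuous on each open face of the simplex\\
A polynomial rate in each model & $(\kappa,\lambda)$-tempered for some $\kappa,\lambda$\\
Convergence uniform over models & continuous\\
The rate $n^{-\kappa/2}$ in every model & $(\kappa,\lambda)$-tempered for every $\lambda>0$\\
\bottomrule
\end{tabular}
\end{center}
The first four guarantees are attained by a corrected $\rho$-POMCP$(\beta)$,
and the last by look-ahead in an estimated model. The necessity statements
apply to all planners that access the model by sampling. The correction is
needed: the theorem of \cite{thomas} fails for the importance weights as they
are described there.

Section~\ref{sec:related} reviews earlier results and Section~\ref{sec:back}
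fixes notation. Section~\ref{sec:alg} gives the algorithm, a finite-time bound
and the convergence theorem. Section~\ref{sec:rates} treats rates and applies
the results to common rewards. Section~\ref{sec:disc} lists what remains open.

\section{RELATED WORK}\label{sec:related}

Offline $\rho$-POMDP solvers use the full model and require $\rho$ to be convex
\cite{araya} or Lipschitz \cite{fehr}. Bargiacchi \cite{barg} adapted POMCP
\cite{silver} to belief-dependent rewards. Thomas et al.\ \cite{thomas}, the
closest work to ours, added bags of particles and the theorem recalled above.
Their other algorithm, $\rho$-beliefUCT, allows any bounded reward but needs
exact beliefs. For continuous spaces, Benchetrit et al.\ \cite{bench} prove
that the visit counts of $\rho$POMCPOW grow, and leave its convergence open.

Finite-sample guarantees for particle-based planning are known for
state-dependent rewards \cite{lim,kong,tan}, and for the conditional value at
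risk of the immediate cost \cite{pariente}. Several of these results allow
continuous observations, which we do not. They do not ask which
belief-dependent rewards are admissible.

The logarithmic bonus of UCT \cite{kocsis} can lead to very long transients
\cite{coquelin}, and the concentration property assumed in its original
analysis is not justified \cite{shah}. We use a pathwise argument that avoids
this property. For polynomial rates we borrow from Coquelin and Munos
\cite{coquelin} the idea of a bonus that grows geometrically toward the root.

The link between consistent inference and limits of continuous functions goes
back to Le Cam and Schwartz \cite{lecam}; see \cite{cover,dembo,boeken} for
tests. Theorem~\ref{th:conv} carries this principle over to adaptive tree
search and to action selection. The obstruction behind Theorem~\ref{th:rates}
is specific to planning, because it comes from the infinitely many beliefs that
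one model generates. Our proofs also use Le Cam's two-point method, the
invariance argument of conditional particle filters \cite{andrieu}, and the
integration device from the regularity theory of functional equations
\cite{jarai}.

\section{BACKGROUND}\label{sec:back}

\subsection{POMDPs}

Fix finite sets $\cS,\cA,\cZ$ of states, actions and observations, and a
discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $\Lambda=4|\cA||\cZ|$. A
\emph{model} consists of an initial belief $b_0$ and the probabilities
$P_{a,z}(s,s')$ of moving to $s'$ and observing $z$. These numbers are its
\emph{entries}. The simulator $\cG(s,a)$ draws $(s',z)$ from this law.

A history $h$ has length $|h|$. It is \emph{reachable} if its observations have
positive probability given its actions, and then $b(h)$ is its belief. The
belief simplex $\cB$ carries the Euclidean norm $\|\cdot\|$. An \emph{open
face} is the set of all beliefs with a given support.

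\subsection{$\rho$-POMDPs}

The reward is bounded, and we rescale it to $\rho:\cB\times\cA\to[0,1]$. The
optimal values lie in $[0,H]$ and satisfy
\[
Q^*(ha)=\rho(b(h),a)+\gamma\sum_zP(z\mid h,a)V^*(haz),\qquad
V^*(h)=\max_aQ^*(ha).
\]
At the root we write $V^*$ and $Q^*(a)$. A regularity condition on $\rho$ is
understood to hold for each $\rho(\cdot,a)$.

A function is of \emph{Baire class one} if it is a pointwise limit of
continuous functions. This class contains the semicontinuous functions and is
closed under sums, products and uniform limits \cite[\S24]{kechris}.

\subsection{Sampling planners}

A \emph{planner} knows $\cS,\cA,\cZ,\gamma$ and $\rho$. Given a budget $n$, it
makes at most $n$ adaptively chosen draws from $b_0$ or from the laws
$\cG(s,a)$. It then outputs a value $v_n\in[0,H]$ or an action. It may
randomize, and its computation is unrestricted.

For $a_n>0$, the notation $v_n-V^*=O_P(a_n)$ means that
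$\sup_n\Pr(|v_n-V^*|>Ca_n)\to0$ as $C\to\infty$. This is a statement about one
model, so the constants may depend on the model.

\section{MCTS FOR GENERAL $\rho$-POMDPs}\label{sec:alg}

\subsection{Two obstacles in $\rho$-POMCP$(\beta)$}

A descent of $\rho$-POMCP$(\beta)$ carries a trajectory state $s$ and a bag
$\beta$ of weighted particles. After drawing $(s',z)\sim\cG(s,a)$, it draws
$|\beta|$ states $\tilde s$ independently from the bag, where $|\beta|$ is a
fixed parameter. It moves each to a state $\tilde s'$ with the simulator and
gives it the weight $P(z\mid\tilde s,a,\tilde s')$. The state $s'$ joins the new
bag with weight $P(z\mid s,a,s')$. Each node adds up the bags it receives,
without normalizing them, and evaluates $\rho$ at the normalized sum.

\paragraph{Biased weights.}
Take one action, two states, a uniform $b_0$ and the continuous reward
$\rho(b)=\|b\|_\infty$. Redraw the state uniformly at each step, and let the
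observation report it correctly with probability $3/4$. Below the root, the
true belief in the reported state is $3/4$. For $|\beta|\ge1$, a bag has
expected weight $\frac9{16}+\frac38|\beta|$ on that state and
$\frac1{16}+\frac18|\beta|$ on the other. By the law of large numbers, the
estimated belief tends to
\[
\frac{9+6|\beta|}{10+8|\beta|}=\frac34+\frac3{20+16|\beta|}.
\]
As $\epsilon\to0$ and the search depth grows, the limiting error at the root
tends to $3\gamma H/(20+16|\beta|)>0$. So the theorem of \cite{thomas} does not
hold with these weights.

\paragraph{Discontinuities.}
Take $\rho(b)=\one\{\|b\|_\infty>\alpha\}$ with $\frac12<\alpha<1$, one action,
one observation and $|\beta|=0$. Draw the initial state and every later state
from $(\alpha,1-\alpha)$, so that $V^*=0$. By the central limit theorem, the
estimated root reward equals $1$ with probability tending to $1/2$. The
expected root value therefore has lower limit at least $1/2$, although the
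belief estimates are unbiased.

\subsection{Normalized $\rho$-POMCP$(\beta)$}

We normalize each bag before storing it. We also evaluate the reward through an
\emph{evaluator}, a sequence of maps $\rho_i:\cB\times\cA\to[0,1]$ indexed by
the number of bags received. The \emph{plug-in} evaluator is $\rho_i=\rho$. No
depth limit is imposed.

A descent draws $1+|\beta|$ independent states from $b_0$. The first is $s$,
and $\beta$ is the empirical distribution of all of them. It then calls the
following procedure at the root. All counters and sums start at zero.

\medskip\noindent\textsc{Simulate}$(s,\beta,h)$
\begin{enumerate}\itemsep0pt
\item Set $N(h)\gets N(h)+1$ and $B(h)\gets B(h)+\beta$.
\item If $N(h)=1$, return a leaf value in $[0,H]$ (zero, a heuristic or a
truncated rollout).
\item Select an untried action $a$ if there is one. Otherwise maximize
$V(ha)+\mathrm{bonus}(h,a)$. Break ties in a fixed order.
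\item Draw $(s',z)\sim\cG(s,a)$. Form $\beta'$ as above and \emph{rescale it to
total weight one}.
\item Set $R\gets\rho_{N(h)}\big(B(h)/N(h),a\big)
+\gamma\,\textsc{Simulate}(s',\beta',haz)$.
\item Increment $N(ha)$, include $R$ in the running mean $V(ha)$, and return
$R$.
\end{enumerate}
Let $V(h)$ be the mean of all values returned at $h$, and let $v_n$ be this
mean at the root after $n$ descents. We consider the usual UCB1 bonus, with any
$c>0$, and a \emph{geometric} bonus for a prescribed number $n$ of descents:
\[
c\sqrt{\frac{\log N(h)}{N(ha)}}
\qquad\text{and}\qquad
\frac{\sqrt n\,\Lambda^{-|h|}}{N(ha)}.
\]
With $|\beta|=0$ and zero leaf values, no observation probabilities are needed
and $n$ descents use at most $n^2$ draws. The search is then a planner in the
sense of Section~\ref{sec:back}.

\paragraph{Importance sampling.}
Normalization removes the bias for every bag size.

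\begin{lemma}\label{lem:bag}
Given the earlier descents, and given that the current descent reaches $h$, the
bag delivered to $h$ has a law that depends only on $h$. Its mean is $b(h)$.
\end{lemma}

\begin{proof}
Given the earlier descents, actions and stopping are deterministic functions of
the history. Conditioning on reaching $h$ thus amounts to fixing the actions of
$h$ and conditioning on its observations. This proves the first claim, and
shows that the trajectory state at $h$ has law $b(h)$.

We show by induction that the trajectory state has conditional law $\beta$
given $(h,\beta)$. At the root this follows from exchangeability. Suppose it
holds at $h$. Given $(h,\beta)$, the pair $(s,s')$ and the $|\beta|$ pairs
$(\tilde s,\tilde s')$ are then i.i.d. List them in uniformly random order. The
position of $(s,s')$ is uniform and independent of the list. By Bayes' rule,
given the list and $z$, this position has probabilities proportional to the
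likelihoods of $z$, which are the weights. Hence $s'$ has conditional law
$\beta'$, which completes the induction. Taking expectations gives
$\E[\beta\mid h]=b(h)$.
\end{proof}

Put $r_i=2i^{-1/4}$. For integers $d,m\ge1$, let $\cE_{d,m}$ be the event that
the following hold for all reachable $h$ with $|h|<d$, all $a$, and all
$i\ge m$ for which the samples are collected:
\begin{itemize}\itemsep0pt
\item the mean of the first $i$ bags at $h$ is supported in $\supp b(h)$ and
lies within $r_i$ of $b(h)$;
\item the empirical law of the first $i$ observations after $ha$ lies within
$r_i$ of $P(\cdot\mid h,a)$.
\end{itemize}

\begin{lemma}\label{lem:conc}
In every model, $\Pr(\cE_{d,m})\ge1-8\Lambda^de^{-\sqrt m/2}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bag}, the successive bags at $h$ are i.i.d.\ with mean
$b(h)$, once we continue the sequence with independent copies if it is finite.
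They are nonnegative, so they are almost surely supported in $\supp b(h)$. In
the same way, the observations after $ha$, written as unit vectors, are
i.i.d.\ with mean $P(\cdot\mid h,a)$.

The error norm of a mean of $i$ i.i.d.\ probability vectors has expectation at
most $i^{-1/2}$. Changing one vector changes it by at most $\sqrt2/i$. By the
bounded differences inequality \cite{mcd}, it exceeds $i^{-1/2}+t$ with
probability at most $e^{-it^2}$. So it exceeds $r_i$ with probability at most
$e^{-\sqrt i}$. There are at most $\Lambda^d$ sequences, and
$\sum_{i\ge m}e^{-\sqrt i}\le e^{-\sqrt m/2}\int_0^\infty e^{-\sqrt x/2}dx
=8e^{-\sqrt m/2}$.
\end{proof}

\paragraph{A finite-time bound.}
The error of the evaluator at $b$ is
\[
e_i(b)=\sup\big\{|\rho_i(x,a)-\rho(b,a)|:\ a\in\cA,\ x\in\cB,\
\|x-b\|\le r_i,\ \supp x\subseteq\supp b\big\}.
\]
Call $(\eta,d,m)$ \emph{adequate} for a model if $H\sqrt{|\cZ|}\,r_m\le\eta$,
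and $e_i(b(h))\le\eta$ for all $i\ge m$ and all reachable $h$ with $|h|<d$.

\begin{proposition}\label{prop:tree}
Let $(\eta,d,m)$ be adequate and put $\epsilon=(3\eta+\gamma^d)H$. The
following hold on $\cE_{d,m}$.
\begin{enumerate}\itemsep0pt
\item[(i)] With UCB1, $|v_n-V^*|\le\epsilon+K/n$ and
$|V(a)-Q^*(a)|\le\epsilon+K/N(a)$ for all $n$ and all tried root actions. The
constant $K$ depends only on $\eta,d,m,c,\gamma,|\cA|,|\cZ|$.
\item[(ii)] With the geometric bonus and $n\ge(2Hm\Lambda^d)^2$,
$|v_n-V^*|\le\epsilon+3|\cA|/\sqrt n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Between descents, define $D(h)=N(h)(V(h)-V^*(h))$ and
$D(ha)=N(ha)(V(ha)-Q^*(ha))$, with value zero when the count is zero. Let
$\epsilon_t=(3\eta+\gamma^{d-t})H$, so that
$\epsilon_t=3\eta+\gamma\epsilon_{t+1}$. We prove by backward induction on $t$
that, at all times,
\begin{equation}\label{eq:ind}
|D(h)|\le\epsilon_tN(h)+K_t\qquad(|h|=t)
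\end{equation}
for suitable constants $K_t$. Since $\epsilon_d\ge H$, any $K_d\ge0$ works.

Let $|h|=t<d$. Writing $\hat\rho$ for the rewards used in step 5, we have
\[
D(ha)=\sum_{\text{selections of }a}\big(\hat\rho-\rho(b(h),a)\big)
+\gamma\sum_z\big(N(haz)-N(ha)P(z\mid h,a)\big)V^*(haz)+\gamma\sum_zD(haz).
\]
In the first sum, at most $m$ terms use fewer than $m$ bags, so its absolute
value is at most $\eta N(ha)+m$. The absolute value of the second is at most
$\eta N(ha)$ if $N(ha)\ge m$, and at most $Hm$ otherwise. Since
$\sum_zN(haz)=N(ha)$, the induction hypothesis gives
\begin{equation}\label{eq:act}
|D(ha)|\le(\epsilon_t-\eta)N(ha)+K_t',\qquad K_t'=2Hm+|\cZ|K_{t+1}.
\end{equation}
A visited node has $N(h)=1+\sum_aN(ha)$, and $Q^*(ha)\le V^*(h)$. Hence
\begin{equation}\label{eq:up}
D(h)\le(\epsilon_t-\eta)N(h)+H+|\cA|K_t'.
\end{equation}

For the lower bound, put $\ell=V^*(h)-\epsilon_t+\eta\le H$. Call a selection
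at $h$ \emph{safe} if every action $a$ has been tried and has bonus at least
$K_t'/N(ha)$. At a safe selection, \eqref{eq:act} shows that an optimal action
has value plus bonus at least $\ell$. The same is then true of the selected
action.

Let $X\ge0$ bound all past values of $N(ha)\,\mathrm{bonus}(h,a)$ at $h$. Let
$N_0\ge1$ bound the count of an action just after an unsafe selection of it. If
the latest selection of $a$ was safe, then $N(ha)V(ha)\ge\ell(N(ha)-1)-X$,
because returns are nonnegative. Otherwise $N(ha)\le N_0$. In both cases
$N(ha)V(ha)\ge\ell N(ha)-X-HN_0$. Summing over $a$ gives
\begin{equation}\label{eq:low}
D(h)\ge-(\epsilon_t-\eta)N(h)-H-|\cA|(X+HN_0).
\end{equation}

(i) Every selection with $N(h)\ge N_0:=|\cA|+2+\exp((K_t'/c)^2)$ is safe. We
may take $X=c\sqrt{N(h)\log N(h)}$, and $|\cA|X$ is at most $\eta N(h)$ plus a
constant. So \eqref{eq:up} and \eqref{eq:low} give \eqref{eq:ind}. The claims
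are \eqref{eq:ind} and \eqref{eq:act} at the root.

(ii) Put $c_t=\sqrt n\,\Lambda^{-t}$, which is at least $2Hm$ for $t\le d$, and
take $K_t=3|\cA|c_t$. Then $K_t'\le(1+3|\cA||\cZ|)c_{t+1}\le c_t$. Only first
trials are unsafe, so we may take $N_0=1$ and $X=c_t$. The additive constants
in \eqref{eq:up} and \eqref{eq:low} are at most $3|\cA|c_t$. This proves
\eqref{eq:ind}, and $K_0/n=3|\cA|/\sqrt n$.
\end{proof}

\subsection{Asymptotic convergence}

\begin{theorem}\label{th:conv}
(a) Let $\rho$ be of Baire class one. There is an evaluator, depending only on
$\rho$, such that the search with UCB1 satisfies
\[
v_n\to V^*\quad\text{and}\quad V(a)\to Q^*(a)\ \text{ for all }a,
\qquad\text{almost surely.}
\]
This holds in every model, for all $c>0$ and $|\beta|\ge0$, and for any leaf
values. In particular, the greedy root action is eventually optimal. If $\rho$
is continuous on each open face, the plug-in evaluator suffices.

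(b) Conversely, let $\rho$ depend on the belief alone. Suppose that some
planner has $v_n\to V^*$ in probability in every model. Then $\rho$ is of Baire
class one. If $|\cA|,|\cZ|\ge2$, the same conclusion holds when some planner
outputs an optimal action with probability tending to one in every model.
\end{theorem}

\begin{proof}
(a) Let $f_k\to\rho$ pointwise, with $f_k$ continuous and $[0,1]$-valued. By
uniform continuity, there are $1=i_1<i_2<\cdots$ such that
$\|x-y\|\le r_{i_k}$ implies $|f_k(x,a)-f_k(y,a)|\le1/k$. Put $\rho_i=f_k$ for
$i_k\le i<i_{k+1}$. For every $b$,
\[
e_i(b)\le1/k+\max_a|f_k(b,a)-\rho(b,a)|\longrightarrow0 .
\]
If $\rho$ is continuous on each open face, the plug-in evaluator also has
$e_i(b)\to0$, because the points $x$ in the definition of $e_i(b)$ have the
same support as $b$ once $r_i<\mu(b)$.

Every root action is selected infinitely often. Otherwise some count $N(a)$
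stays constant while another count $N(a')$ diverges. Once $N(a')\ge4N(a)$, the
bonus of $a$ exceeds that of $a'$ by at least $\frac c2\sqrt{\log n/N(a)}$.
This eventually exceeds $H$, after which $a'$ is never selected, a
contradiction.

Fix $\eta$ and $d$. There are finitely many histories shorter than $d$, so
$(\eta,d,m)$ is adequate for all large $m$. By Lemma~\ref{lem:conc}, almost
surely $\cE_{d,m}$ holds for one such $m$. By Proposition~\ref{prop:tree}(i),
all the errors then have upper limit at most $(3\eta+\gamma^d)H$. Take
$\eta=1/d$ and let $d\to\infty$.

(b) With budget $n$ there are finitely many transcripts of queries and answers.
The probability of each is a constant times a product of entries of the model.
So the expectation of any bounded function of the output is a polynomial in the
entries.

For the first claim, draw the initial state and every later state from
$p\in\cB$, with a constant observation. Then $V^*=H\rho(p)$, and the
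polynomials $p\mapsto\E v_n/H$ converge pointwise to $\rho$.

For the second, we may assume that $\rho$ is not constant. Fix $b_0$, and
beliefs $p_0,p_1$ with $\rho(p_0)<\rho(p_1)$. Action $1$ draws the next state
from $p$ and emits a constant observation. Every other action emits $z=1$ with
probability $t$ and $z=0$ otherwise, and draws the next state from $p_z$. The
dynamics ignore the current state, so an action is optimal exactly when it
maximizes the expected next reward.

Let $\pi_n(p,t)$ be the probability of outputting action $1$. It tends to $1$
if $\rho(p)>(1-t)\rho(p_0)+t\rho(p_1)$, and to $0$ under the reverse strict
inequality. By dominated convergence, the polynomials
\[
p\mapsto\rho(p_0)+\big(\rho(p_1)-\rho(p_0)\big)\int_0^1\pi_n(p,t)\,dt
\]
converge pointwise to $\rho$ clipped to $[\rho(p_0),\rho(p_1)]$. These clipped
functions are thus of Baire class one. They converge uniformly to $\rho$ as
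$\rho(p_0)\to\inf\rho$ and $\rho(p_1)\to\sup\rho$.
\end{proof}

If the search is cut off at depth $d$, as in \cite{thomas}, the same proof
bounds the limiting errors by $\gamma^dH$.

\paragraph{Continuous states.}
The Baire class one statement in (a) also holds when $\cS$ is a compact metric
space and $\cB$ has the weak topology, with $\cA$ and $\cZ$ still finite. Take
$(g_l)_{l\ge1}$ dense in $C(\cS,[0,1])$ and put
$\|\nu\|^2=\sum_l2^{-l}(\int g_l\,d\nu)^2$. This Hilbert norm metrizes the
compact set $\cB$, on which norms and distances are at most one. Drop the
support conditions from $\cE_{d,m}$ and $e_i$. The proofs are otherwise
unchanged. This covers the truncated relative entropy
$\min\{1,\mathrm{KL}(b\,\|\,\nu)/C\}$, which is lower semicontinuous, with no
smoothness assumption on the beliefs.

\section{RATES OF CONVERGENCE}\label{sec:rates}

\begin{theorem}\label{th:rates}
Let $\rho$ depend on the belief alone, and let $|\cZ|>|\cS|$.
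\begin{enumerate}\itemsep2pt
\item[(a)] Some planner has $\E|v_n-V^*|\to0$ uniformly over models if and only
if $\rho$ is continuous.
\item[(b)] There are a planner and a sequence $a_n\to0$ with $v_n-V^*=O_P(a_n)$
in every model if and only if $\rho$ is continuous on each open face.
\item[(c)] Some planner has $v_n-V^*=O_P(n^{-\tau})$ in every model, with
$\tau>0$ depending on the model, if and only if $\rho$ is
$(\kappa,\lambda)$-tempered for some $\kappa$ and $\lambda$.
\item[(d)] Let $\kappa\in(0,1]$. Some planner has $v_n-V^*=O_P(n^{-\kappa/2})$
in every model if and only if $\rho$ is $(\kappa,\lambda)$-tempered for every
$\lambda>0$.
\end{enumerate}
The ``if'' parts hold for any $\cZ$ and for action-dependent rewards. The
search with the plug-in evaluator attains (a) and (b) with either bonus, and
(c) with the geometric bonus.
\end{theorem}

\subsection{Proof of sufficiency}

In (a)--(c) we may count descents instead of draws, since replacing $n$ by
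$\lfloor\sqrt n\rfloor$ does not affect these statements. Suppose that all
positive entries of the model are at least $p$. The joint probability of a
state and the observations of $h$ is a sum of products of $|h|+1$ entries. So
\begin{equation}\label{eq:mu}
\mu(b(h))\ge p^{|h|+1}.
\end{equation}

(a) Fix $\eta$ and $d$. By uniform continuity, for all large $m$ the triple
$(\eta,d,m)$ is adequate for every model at once. Lemma~\ref{lem:conc} and
Proposition~\ref{prop:tree} give
\[
\limsup_n\ \sup_{\text{models}}\E|v_n-V^*|
\le(3\eta+\gamma^d)H+8H\Lambda^de^{-\sqrt m/2}.
\]
Let $m\to\infty$, and then $\eta\to0$ and $d\to\infty$.

(b) Within each open face, the set $\{\mu\ge p^d/2\}$ is compact, so $\rho$ is
uniformly continuous on it. By \eqref{eq:mu}, the argument for (a) applies to
the class of models whose positive entries are at least $p=1/j$. Let $u_{j,n}$
be the supremum of $\E|v_n-V^*|$ over this class. Then $u_{j,n}\le H$ and
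$u_{j,n}\to0$ for each $j$. So $a_n=1/n+\sum_{j\ge1}2^{-j}u_{j,n}$ tends to
zero. Every model belongs to some class $j$, where $\E|v_n-V^*|\le2^ja_n$.

(c) Let $\eta\in(0,\frac12]$ and $d=\lceil\log\eta/\log\gamma\rceil$. Both
$p^{-d}$ and $\Lambda^d$ are bounded by fixed powers of $1/\eta$. If $|h|<d$
and $r_i\le p^d/2$, then \eqref{eq:tempered} and \eqref{eq:mu} give
\[
e_i(b(h))\le Cp^{-\lambda d}(2r_ip^{-d})^\kappa .
\]
For a large $k_1$ independent of $\eta$, the choice
$m=\lceil\eta^{-k_1}\rceil$ is therefore adequate and satisfies
$8\Lambda^de^{-\sqrt m/2}\le\eta$. By Proposition~\ref{prop:tree}(ii), there is
$k_2\ge2$, independent of $\eta$, such that $n\ge\eta^{-k_2}$ implies
$\E|v_n-V^*|\le(5H+3|\cA|)\eta$. Take $\eta=n^{-1/k_2}$.

(d) Divide the budget equally among $b_0$ and the laws $\cG(s,a)$, and form the
empirical model. Return its optimal value over the horizon
$\lceil\log n/\log(1/\gamma)\rceil$. The truncation costs at most $H/n$.

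With probability tending to one, the two models have the same zero entries. The
largest absolute log-ratio $\xi$ of their positive entries is $O_P(n^{-1/2})$.
Sums of products of $t+1$ entries then agree within a factor
$e^{\pm(t+1)\xi}$. So at a history of length $t$, the two beliefs are at
$\delta$-distance at most $2(t+1)\xi$. Under any history-dependent policy, the
two laws of that history differ by at most $(t+1)\xi$ in total variation. The
two values of the policy therefore differ by at most
\[
\sum_{t\ge0}\gamma^t\Big[(t+1)\xi
+C_\lambda\,p^{-\lambda(t+1)}\big(2(t+1)\xi\big)^\kappa\Big].
\]
Choose $\lambda>0$ with $\gamma p^{-\lambda}<1$. The sum is
$O(\xi+\xi^\kappa)$ uniformly over policies, which proves the claim. \qed

\subsection{Recovering the reward from the value}

The converse uses a hidden state that is observed repeatedly through a noisy
sensor. Each observation nearly rules out one state, so even very lopsided
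beliefs are reached in few steps.

Fix $J\subseteq\cS$ with $k=|J|\ge2$, a state $s_0\in J$, and
$\lambda\in(0,1]$. Label $k$ observations by the elements of $J$ and another by
$\bot$. Write $\|\cdot\|_\infty$ for the largest absolute entry of a vector, a
matrix or a pair of these. Put
\[
g=1+\log(6k),\qquad \Gamma=\frac{8k}{\lambda}\max\{g,\log(e/\gamma)\},
\]
\[
\Omega=\big\{(x,U)\in\R^J\times\R^{J\times J}:\ \|x\|_\infty<1,\
|U_{sz}+\Gamma\one\{s=z\}+\log(6k)|<1\ \text{for all }s,z\big\}.
\]
For $y\in\R^J$, let $\sigma(y)$ be the belief on $J$ proportional to
$(e^{y_s})_s$. The model with parameter $\theta=(x,U)\in\Omega$ has
$b_0=\sigma(x)$ and ignores the action. A state $s\in J$ stays in place and
emits $z\in J$ with probability $e^{U_{sz}}$. These probabilities sum to less
than $1/2$. With the remaining probability, the state moves to $s_0$ and emits
$\bot$. States outside $J$ always do the latter.

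\begin{lemma}[Inversion]\label{lem:inv}
Let $\rho:\cB\to[0,1]$ be Borel. Suppose that
$|V^*(\theta)-V^*(\theta')|\le\omega(\|\theta-\theta'\|_\infty)$ on some closed
ball of positive radius in $\Omega$. Then there is $C$ such that, for all
$b,b'$ with support $J$,
\[
|\rho(b)-\rho(b')|\le C\mu(b)^{-2\lambda}
\big(\omega(\delta(b,b'))+\delta(b,b')\big).
\]
\end{lemma}

\begin{proof}
Constants $C$ may depend on $k,\gamma,\lambda$ and the ball, but not on $b$ or
$b'$.

\emph{Step 1: a series for the value.}
After the first $\bot$, the belief stays at the point mass on $s_0$. Let
$\bar\rho$ be its reward. An observation sequence without $\bot$, with count
vector $q\in\mathbb Z_{\ge0}^J$, leads to the belief $\sigma(x+Uq)$. Its
probability is $\sum_se^{(x+Uq)_s}/\sum_se^{x_s}$. Write $|q|=\sum_zq_z$ and
define
\[
F(y)=\Big(\sum_se^{y_s}\Big)\big(\rho(\sigma(y))-\bar\rho\big),\qquad
w_q=\gamma^{|q|}\frac{|q|!}{\prod_zq_z!}\ge\gamma^{|q|}.
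\]
Then, throughout $\Omega$,
\begin{equation}\label{eq:series}
G(x,U):=\Big(\sum_se^{x_s}\Big)\big(V^*(x,U)-H\bar\rho\big)
=\sum_qw_qF(x+Uq),\qquad\sum_qw_q|F(x+Uq)|\le ekH .
\end{equation}
On the ball, $G$ has modulus $C(\omega(t)+t)$.

\emph{Step 2: reaching $b$ from inside the ball.}
Let the ball have centre $(x,U)$ and radius $\zeta$ in $\|\cdot\|_\infty$. Put
\[
R=\log(1/\mu(b)),\qquad L=\lambda R+L_0,\qquad y=\log b-L\one ,
\]
where $\one$ is the all-ones vector and $L_0\ge1$ is a constant chosen below.
Write $-U=\Gamma(I+A)$. As an operator on $\ell_\infty$, $A$ has norm at most
$kg/\Gamma\le\lambda/8$. So $(I+A)^{-1}-I$ has operator norm at most
$\lambda/4$.

Let $\nu\in\R^J$ solve $x+U\nu=y$, that is, $\Gamma\nu=(I+A)^{-1}(x-y)$. The
entries of $x-y$ lie in $[L-1,L+R+1]$, and
$\frac\lambda4(L+R+1)\le(2L+1)/4$. Therefore
\[
L/2-2\le\Gamma\nu_z\le2(L+R+1)\qquad\text{for all }z .
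\]
Let $q_z=\lfloor\nu_z\rfloor$. By the lower bound, we can choose $L_0$
independently of $b$ so that every $q_z\ge2(\Gamma+g)/\zeta$. Since
$\|U(\nu-q)\|_\infty\le k(\Gamma+g)$, the matrix
$U^\circ=U+U(\nu-q)\one^{\top}/|q|$ satisfies
\begin{equation}\label{eq:hit}
x+U^\circ q=y,\qquad\|U^\circ-U\|_\infty\le\zeta/2 .
\end{equation}
The upper bound on $\nu$ gives $|q|\le4kR/\Gamma+C$. By the choice of $\Gamma$,
\begin{equation}\label{eq:cost}
e^L(e/\gamma)^{|q|}\le Ce^{2\lambda R}=C\mu(b)^{-2\lambda}.
\end{equation}

\emph{Step 3: isolating the term $q$.}
We average over models in which the counts $q$ lead to the same belief. This
leaves one term of the series unchanged and smooths all the others.

Let $r=\zeta/(4|q|)$. For a vector $u$ and a matrix $W$ with
$\|u\|_\infty\le r$ and $\|W\|_\infty\le2r$, the parameter
\[
\theta(u,W)=(x+u-Wq,\ U^\circ+W)
\]
lies in the ball. Fix a Lipschitz probability density $\varphi_1$ on
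$\R^{J\times J}$ supported in $\{\|W\|_\infty\le1\}$, and put
$\varphi(W)=r^{-k^2}\varphi_1(W/r)$. By \eqref{eq:series} and \eqref{eq:hit},
\begin{equation}\label{eq:avg}
\int G(\theta(u,W))\varphi(W)\,dW=w_qF(y+u)+\sum_{q'\ne q}w_{q'}T_{q'}(u),
\end{equation}
where
\[
T_{q'}(u)=\int F\big(y+u+(U^\circ+W)(q'-q)\big)\varphi(W)\,dW .
\]
For $q'\ne q$, pick $z$ with $q'_z\ne q_z$. Let $Y$ be the matrix whose column
$z$ is $u/(q'_z-q_z)$ and whose other columns vanish. Then $Y(q'-q)=u$, and
$\|Y\|_\infty\le\|u\|_\infty$ because the counts are integers. A translation of
$W$ gives
\[
T_{q'}(u)-T_{q'}(0)=\int F\big(y+(U^\circ+W)(q'-q)\big)
\big[\varphi(W-Y)-\varphi(W)\big]dW .
\]
The bracket vanishes unless $\|W\|_\infty\le2r$. Its absolute value is at most
$Cr^{-k^2-1}\|u\|_\infty$, uniformly in $q'$. Sum over $q'$ and apply the
second part of \eqref{eq:series} at $\theta(0,W)$ to obtain
\[
\sum_{q'\ne q}w_{q'}|T_{q'}(u)-T_{q'}(0)|
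\le Cr^{-k^2-1}\|u\|_\infty\,(4r)^{k^2}ekH\le C|q|\,\|u\|_\infty .
\]
Between $0$ and $u$, the left side of \eqref{eq:avg} changes by at most
$C(\omega(\|u\|_\infty)+\|u\|_\infty)$. Hence
\begin{equation}\label{eq:iso}
\gamma^{|q|}\,|F(y+u)-F(y)|\le C|q|\big(\omega(\|u\|_\infty)+\|u\|_\infty\big)
\qquad(\|u\|_\infty\le r).
\end{equation}

\emph{Step 4: conclusion.}
Take $u=\log b'-\log b$, so that $\|u\|_\infty=\delta:=\delta(b,b')$. We have
$F(y+u)-F(y)=e^{-L}(\rho(b')-\rho(b))$. If $\delta\le r$, then \eqref{eq:iso}
gives
\[
|\rho(b)-\rho(b')|\le Ce^L\gamma^{-|q|}|q|\,\big(\omega(\delta)+\delta\big).
\]
If $\delta>r$, the same bound holds because
$|\rho(b)-\rho(b')|\le1\le4|q|\delta/\zeta$. Now use $|q|\le e^{|q|}$ and
\eqref{eq:cost}.
\end{proof}

\subsection{Proof of necessity}

In case (a), the polynomials $p\mapsto\E v_n/H$ from the proof of
Theorem~\ref{th:conv}(b) converge uniformly to $\rho$. So $\rho$ is continuous.

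In cases (b)--(d), $\rho$ is Borel by Theorem~\ref{th:conv}(b). Faces with one
state impose no condition, so fix $J$, $\lambda$ and $\Omega$ as above. For
integers $j\ge1$, set
\[
a_{j,n}=ja_n\ \text{ in (b)},\qquad a_{j,n}=jn^{-1/(2j)}\ \text{ in (c)},
\qquad a_{j,n}=jn^{-\kappa/2}\ \text{ in (d)}.
\]
By hypothesis, $\Omega$ is covered by the sets
\[
\Omega_j=\big\{\theta\in\Omega:\
{\Pr}_\theta(|v_n-V^*(\theta)|\le a_{j,n})\ge0.9\ \text{ for all }n\big\}.
\]

The models in $\Omega$ have the same zero entries. Their positive entries are
bounded away from zero and Lipschitz in $\theta$. Bounding relative entropy by
$\chi^2$, the laws of any single draw under $\theta$ and $\theta'$ have
relative entropy at most $C_1\|\theta-\theta'\|_\infty^2$. By the chain rule
and Pinsker's inequality, the two laws of $v_n$ differ in total variation by at
most
\begin{equation}\label{eq:tv}
\sqrt{nC_1/2}\;\|\theta-\theta'\|_\infty .
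\end{equation}

Each $\Omega_j$ is closed in $\Omega$. Indeed, let $\theta_l\in\Omega_j$ tend
to $\theta\in\Omega$, and pass to a subsequence with $V^*(\theta_l)\to v$. By
\eqref{eq:tv}, $\Pr_\theta(|v_n-v|\le a_{j,n}+\xi)\ge0.9$ for all $n$ and all
$\xi>0$, and hence also for $\xi=0$. Since $a_{j,n}\to0$ and
$v_n\to V^*(\theta)$ in probability, $v=V^*(\theta)$. So $\theta\in\Omega_j$.

By Baire's category theorem, some $\Omega_j$ contains a closed ball of positive
radius. Let $\theta,\theta'$ lie in this ball, with
$nC_1\|\theta-\theta'\|_\infty^2\le1$. Under $\theta$, the event
$|v_n-V^*(\theta)|\le a_{j,n}$ has probability at least $0.9$. By
\eqref{eq:tv}, the event $|v_n-V^*(\theta')|\le a_{j,n}$ has probability at
least $0.9-2^{-1/2}>0.1$. The two events intersect, so
$|V^*(\theta)-V^*(\theta')|\le2a_{j,n}$.

The modulus of continuity $\omega\le H$ of $V^*$ on the ball therefore
satisfies
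\[
\omega(t)\le2a_{j,\lfloor1/(C_1t^2)\rfloor}\qquad(0<t\le C_1^{-1/2}).
\]
We now apply Lemma~\ref{lem:inv}. Note that \eqref{eq:tempered} is trivial when
$\delta(b,b')>1$.
\begin{itemize}\itemsep0pt
\item In case (b), $\omega(t)\to0$ as $t\to0$. So $\rho$ is continuous on the
open face with support $J$.
\item In case (c), $\omega(t)\le Ct^{1/j}$. So \eqref{eq:tempered} holds on
this face with exponents $(1/j,2\lambda)$. Take $\lambda=1$ and the largest $j$
over the finitely many faces.
\item In case (d), $\omega(t)\le Ct^\kappa$. So \eqref{eq:tempered} holds with
exponents $(\kappa,2\lambda)$ on every face, and $\lambda\in(0,1]$ was
arbitrary. \qed
\end{itemize}

\subsection{Benchmark rewards}

\paragraph{Confidence thresholds.}
The \emph{Museum Threshold} problem of \cite{thomas} uses
$\rho(b)=\one\{\|b\|_\infty>\alpha\}$. The evaluator
$\rho_i(x)=\one\{\|x\|_\infty>\alpha+r_i\}$ has $e_i(b)=0$ for all large $i$,
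at every $b$, including beliefs exactly on the threshold. By the proof of
Theorem~\ref{th:conv}, the search converges almost surely with this evaluator.

For $\frac12<\alpha<1$, this reward is discontinuous on an open face with two
states. So for every planner and every $a_n\to0$, there is a model with two
states and three observations in which the error is not $O_P(a_n)$. Each
individual reward is eventually evaluated exactly, yet the value can converge
arbitrarily slowly.

\paragraph{Entropy.}
If $\delta=\delta(b,b')\le1$, the entropies of $b$ and $b'$ differ by at most
\[
\sum_s|b(s)-b'(s)|\,|\log b(s)|+\delta\le(e^\delta-1)\log|\cS|+\delta .
\]
Rescaled negentropy is thus $(1,0)$-tempered. It admits the rate $n^{-1/2}$
although it is not Lipschitz on $\cB$, and the tree search with the geometric
bonus converges at a polynomial rate. Both conclusions also hold for the
discontinuous reward $1-|\supp b|/|\cS|$, which is constant on each open face.

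\paragraph{Oscillation near the boundary.}
The reward $\sin^2(1/\mu(b))$ is $(1,1)$-tempered. For small $\mu(b)$ it varies
by $1$ over a $\delta$-distance of order $\mu(b)$, so it is not
$(\kappa,\lambda)$-tempered when $\lambda<\kappa$. Each model then admits a
polynomial rate, but no exponent works for all models. Conditions (c) and (d)
are therefore distinct.

\section{DISCUSSION}\label{sec:disc}

Continuity, the hypothesis of \cite{thomas}, is exactly the condition for a
guarantee that is uniform over models. Convergence in each model needs only
Baire class one. Rates tolerate jumps between faces of the simplex, but a
single discontinuity within an open face rules them out.

The results have several limits. The necessity statements concern rewards of
the belief alone and planners that only sample the model. Those for rates use
one more observation than there are states, and we do not know whether fewer
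suffice. The rates concern the root value. The rate $n^{-\kappa/2}$ counts
simulator calls and is attained by look-ahead in an estimated model. For the
tree search we prove a polynomial rate with a small, model-dependent exponent,
and the best exponent remains open. Finally, we ran no experiments, and the
constants in $r_i$ and in the geometric bonus were chosen for the proofs.

\end{document}
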